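\documentclass[11pt,reqno]{amsart}

\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PR}{\mathbb P}
\newcommand{\ER}{\mathbb E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}

\title{Slowest polynomial mixing of vertex-weighted\\ exponential random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how slowly the Glauber dynamics for a vertex-weighted exponential random graph can mix without being exponentially slow. The $n$ vertices carry weights $0$ or $1$, and the exponent counts cliques on at most $r$ vertices, with non-negative parameters that do not depend on $n$. We show that the order $n^{3/2}$, predicted by DeMuse, Easlick and Yin for the critical edge-triangle model, is the slowest such mixing time precisely when $r\le 8$. For $r=9$ there is a single exceptional choice of parameters, with mixing time $\Theta(n^{5/3})$. For general $r$ the slowest such mixing time is $\Theta(n^{2-2/\kappa(r)})$ for an integer $\kappa(r)$, and $\kappa(r)/\sqrt r$ converges as $r\to\infty$. We characterize the limit by an extremal problem for Laguerre expansions and prove that it lies strictly between $0.98$ and $1$.
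\end{abstract}

\maketitle

\section{Introduction}
\label{intro}
An exponential random graph model favors networks that contain many copies of a few chosen subgraphs. Such a model is usually simulated by a local Markov chain, so it matters how the choice of subgraphs affects the speed of the chain. Bhamidi et al.\ \cite{BBS} identified a fast phase and an exponentially slow phase for the standard model. DeMuse, Easlick and Yin \cite{DEY} did the same for an edge-triangle model whose randomness sits on the vertices. They found mixing in $\Theta(n\log n)$ steps at high temperature and in $e^{\Omega(n)}$ steps at low temperature. Along a critical curve they bounded the burn-in time by $O(n^{3/2})$ and predicted the same bound for the mixing time. They also proposed adding larger cliques to the exponent. See Sambale and Sinulis \cite{SS} for logarithmic Sobolev inequalities in this model, and DeMuse and Yin \cite{DY} for the structure of the Gibbs measure with general cliques.

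The order $n^{3/2}$ might appear to be universal. It is the critical mixing time of the Curie--Weiss model, by Levin et al.\ \cite{LLP}, and Samanta et al.\ \cite{SMZ} found it again for Curie--Weiss models with a single many-body interaction of any order. We determine how far it extends in the clique model, and what replaces it. The order survives the addition of cliques on up to eight vertices and fails at nine. After that the worst exponent approaches $2$, at a rate governed by the square root of the clique size.

\subsection{The model}
A configuration $X\in\{0,1\}^n$ gives each vertex a weight, or spin, and two vertices are adjacent when both have spin $1$. If $\omega(X)$ vertices have spin $1$, the graph contains $\binom{\omega(X)}{j+1}$ copies of the clique $K_{j+1}$.

\begin{definition}
Let $r\ge2$. An $r$-clique model is specified by parameters $p\in(0,1)$ and $\alpha_1,\dots,\alpha_{r-1}\ge0$, all independent of $n$. Its Gibbs measure is
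\begin{equation}
\pi(X)=Z^{-1}\exp\Bigg(\sum_{j=1}^{r-1}\frac{\alpha_j}{n^j}\binom{\omega(X)}{j+1}\Bigg)p^{\omega(X)}(1-p)^{n-\omega(X)},
\end{equation}
where $Z$ makes the total mass equal to $1$.
\end{definition}

The case $r=3$ is the model of \cite{DEY}. Nothing is gained by counting other subgraphs: the number of copies of a graph on $v$ vertices, none of them isolated, is a positive multiple of $\binom{\omega(X)}{v}$.

\subsection{Mixing time}
One step of the Glauber dynamics $(X_t)$ picks a uniform vertex and resamples its spin from $\pi$, given all the other spins. We study
\begin{equation}
\tmix=\min\Big\{t:\max_X\big\|\PR_X(X_t\in\cdot)-\pi\big\|_{\mathrm{TV}}\le 1/4\Big\}.
\end{equation}
In statements about $\tmix$ the model is fixed and $n\to\infty$, so implied constants may depend on $r$, $p$ and the $\alpha_j$.

\subsection{Normalized magnetization}
Write $\pi_s=\pi(\omega=s)$. Stirling's formula gives $\pi_s=Z^{-1}\exp(n\varphi(s/n)+O(\log n))$, where
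\begin{equation}
\varphi(c)=\sum_{j=1}^{r-1}\frac{\alpha_j}{(j+1)!}c^{j+1}-c\log\frac cp-(1-c)\log\frac{1-c}{1-p}.
\end{equation}
We have $\varphi'(0+)=\infty$ and $\varphi'(1-)=-\infty$, and
\begin{equation}
\label{second}
-c\,\varphi''(c)=\frac1{1-c}-\sum_{j=1}^{r-1}a_jc^j,\qquad a_j=\frac{\alpha_j}{(j-1)!}.
\end{equation}
Thus $\varphi$ has finitely many stationary points. They are the values of the normalized magnetization $c=\omega/n$ at which the limiting drift of the chain vanishes.

\begin{definition}
The order of a stationary point $c$ is the least $k\ge2$ with $\varphi^{(k)}(c)\ne0$. We denote by $\kappa(r)$ the largest order of a stationary point among all $r$-clique models.
\end{definition}

Multiplying (\ref{second}) by $1-c$ gives a nonzero polynomial of degree at most $r$. It equals $(1-2c)^2$ when $\alpha_1=4$ and the other $\alpha_j$ vanish. Hence $4\le\kappa(r)\le r+2$.

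\subsection{Phase classification}
We show in Theorem \ref{worst} that every $r$-clique model has either $\tmix=e^{\Omega(n)}$ or $\tmix=O(n^{2-2/\kappa(r)})$, and that some $r$-clique model has $\tmix=\Theta(n^{2-2/\kappa(r)})$. The problem is therefore to find $\kappa(r)$. Counting parameters suggests linear growth, which is what happens when the $\alpha_j$ may be negative (see Section \ref{future}). For non-negative parameters our main results, Theorems \ref{nine} and \ref{main}, state that
\begin{equation}
\kappa(2)=\dots=\kappa(8)=4,\qquad \kappa(9)=6,\qquad \lim_{r\to\infty}\frac{\kappa(r)}{\sqrt r}=\sqrt{\theta_*}\in(0.98,1).
\end{equation}
The constant $\theta_*$ is described in Definition \ref{obs}. In particular, models whose mixing time is polynomial and at least of order $n^{2-\varepsilon}$ exist for every $\varepsilon>0$. As $\varepsilon\to0$, the smallest clique size that allows them is asymptotic to $4/(\theta_*\varepsilon^2)$.

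Section \ref{dynamics} converts orders into mixing times by standard birth-and-death methods, as in \cite{LLP} and \cite{DLP}. Section \ref{rules} shows that a stationary point of high order is the same thing as a positive quadrature rule for a geometric distribution with nodes in $\{1,\dots,r-1\}$. Section \ref{small} settles $r\le9$. Section \ref{large} bounds and constructs such rules in general, and Section \ref{law} passes to the limit.

Several ingredients have precedents. Ellis and Newman \cite{EN} obtained mean-field critical points of arbitrarily high order by matching moments of the single-site distribution. Here that distribution is Bernoulli, and it is the interaction that must solve a moment problem. Square-root bounds for the multiplicity of a zero of a polynomial with bounded coefficients are due to Borwein et al.\ \cite{BEK}, and Krasikov \cite{Kr} derived such bounds from discrete orthogonal polynomials, including those of Meixner. In (\ref{second}) the coefficients are bounded on one side only and the zero is free to move. The use of pairs of adjacent integer nodes comes from the theory of discrete moment problems; see Karlin and Studden \cite{KS} and Infusino et al.\ \cite{IKLS}. The closest static result is that of Yin \cite{Yin}, who analyzed $\varphi$ with two nonlinear monomials of degrees $m\le m'\le 5m-1$. Our nine-vertex example has $(m,m')=(2,9)$, on the boundary of that range.

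\section{Mixing near a degenerate stationary point}
\label{dynamics}
This section relates the mixing time to the orders of the stationary points. The letters $\delta$ and $C$ denote positive constants, independent of $n$, that may change from line to line.

If $s$ of the other vertices have spin $1$, the updated vertex receives spin $1$ with probability $\lambda_s$, where
\[
\frac{\lambda_s}{1-\lambda_s}=\frac p{1-p}\exp\Bigg(\sum_j\frac{\alpha_j}{n^j}\binom sj\Bigg).
\]
There is an $\varepsilon>0$, independent of $n$ and $s$, with $\varepsilon\le\lambda_s\le1-\varepsilon$. The process $\omega_t=\omega(X_t)$ is a birth-and-death chain, with up and down probabilities
\[
q_s^+=\Big(1-\frac sn\Big)\lambda_s,\qquad q_s^-=\frac sn(1-\lambda_{s-1}).
\]
It holds with probability at least $\varepsilon$, and $\varepsilon\le q_s^++q_{s+1}^-\le1$. The last inequality makes it stochastically monotone. By detailed balance, uniformly in $1\le l\le n$,
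\begin{equation}
\label{ratio}
\log\frac{\pi_l}{\pi_{l-1}}=\log\frac{q_{l-1}^+}{q_l^-}=\varphi'\Big(\frac l{n+1}\Big)+O\Big(\frac1n\Big).
\end{equation}
Let $\tau_s$ be the hitting time of $s$, and write $\pi[s,s']=\pi_s+\dots+\pi_{s'}$.

\begin{lemma}
\label{hit}
Let $k\ge3$. Suppose that $\varphi$ has a single local maximizer $c^*$ and that all its stationary points have order at most $k$. Put $s^*=\lfloor(n+1)c^*\rfloor$. Then
\[
T:=\max(\ER_0\tau_{s^*},\ER_n\tau_{s^*})=O(n^{2-2/k}).
\]
\end{lemma}

\begin{proof}
The two expectations are treated alike, so we consider only
\begin{equation}
\label{hitting}
\ER_0\tau_{s^*}=\sum_{s<s^*}\frac{\pi[0,s]}{\pi_sq_s^+},
\end{equation}
in which $q_s^+\ge\delta$. Let $\Sigma$ be the set of stationary points, and let $\Delta_l$ be the distance from $l$ to $(n+1)\Sigma$. Since $\varphi'\ge0$ on $(0,c^*]$, the assumption on the orders gives $\varphi'(l/(n+1))\ge\delta(\Delta_l/n)^{k-1}$ for $1\le l\le s^*$. For $1\le h\le s<s^*$ it follows that
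\[
\sum_{l=s-h+1}^s\varphi'\Big(\frac l{n+1}\Big)\ge\delta h\Big(\frac{\max(h,\Delta_s)}n\Big)^{k-1}-C.
\]
Indeed, if $h\le\Delta_s/2$ then every index in the sum has $\Delta_l\ge\Delta_s/2$. Otherwise $\max(h,\Delta_s)\le2h$, and at least $h/2-|\Sigma|$ of the indices have $\Delta_l\ge h/(4|\Sigma|)$.

Put $N=n^{1-1/k}$. Bounding $\pi_{s-h}/\pi_s$ by (\ref{ratio}) and summing over $h$, we get
\[
\pi[0,s]/\pi_s\le C\min\{N,(n/\Delta_s)^{k-1}\}.
\]
As $k\ge3$, the sum (\ref{hitting}) is $O(N^2+n^{k-1}N^{2-k})=O(N^2)$.
\end{proof}

\begin{proposition}
\label{mix}
Let $k\ge3$.

\noindent (1) If $\varphi$ has more than one local maximizer, then $\tmix=e^{\Omega(n)}$.

\noindent (2) If $\varphi$ has a single local maximizer and all stationary points have order at most $k$, then $\tmix=O(n^{2-2/k})$.

\noindent (3) If $\varphi$ has a stationary point of order $k$, then $\tmix=\Omega(n^{2-2/k})$.
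\end{proposition}

\begin{proof}
(1) We use a bottleneck, as in \cite{DEY}. Between local maximizers $c_1<c_2$ choose $c_0$ with $\varphi(c_0)<\min(\varphi(c_1),\varphi(c_2))$. Both $\{\omega\le c_0n\}$ and its complement have measure at least $\min_i\pi_{\lfloor c_in\rfloor}$, while the stationary flow between them is at most $\pi_{\lfloor c_0n\rfloor}$. So the bottleneck ratio $\Phi_*$ is $e^{-\Omega(n)}$, and $\tmix\ge1/(4\Phi_*)$ by \cite[Theorem 7.3]{LPW}.

(2) Let $z$ be a median of $(\pi_s)$, and let $z^+$ be the largest state with $\pi[z^+,n]\ge1/4$. The hitting time formula and detailed balance give
\[
\ER_0\tau_{z^+}\le T+\sum_{s^*\le s<z^+}\frac1{\pi_sq_s^+}\le T+4\sum_{s>s^*}\frac{\pi[s,n]}{\pi_sq_s^-}\le5T.
\]
By stationarity and monotonicity, $\PR_{z^+}(\omega_u\ge z)\ge\pi[z,n]-\pi[z^++1,n]\ge1/4$ at every time $u$. Hence at time $t=\lceil10T\rceil$ we have $\PR_s(\omega_t\ge z)\ge\PR_0(\omega_t\ge z)\ge1/8$ for all $s$. In the same way $\PR_s(\omega_t\le z)\ge1/8$.

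Run two copies of the dynamics independently from arbitrary states. With probability at least $1/64$, the magnetization that started higher is no longer strictly higher at time $t$. In that case the two have been within distance $1$ of each other. From distance $1$ they meet at the next step with probability at least $\varepsilon^2$. Repeating the attempt, the magnetizations meet in expected time $O(T)$.

From then on we use a matching coupling, following \cite[Lemma 2.9]{LLP}. If $\omega(X)=\omega(Y)$, there is an involution $\iota$ of the vertices that fixes those where $X$ and $Y$ agree and satisfies $Y(\iota(i))=X(i)$ for all $i$. Update a uniform vertex $i$ in $X$ and the vertex $\iota(i)$ in $Y$. The two conditional laws coincide, so we may give both vertices the same new spin. The magnetizations stay equal. The Hamming distance falls by $2$ if $X(i)\ne Y(i)$ and the spin changes, and is otherwise unchanged. Its expectation thus contracts by a factor $1-2\varepsilon/n$ or better at each step. Therefore $\tmix=O(T+n\log n)$, and Lemma \ref{hit} applies.

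(3) Let $c_0$ be the stationary point and $N=n^{1-1/k}$. For $|s-c_0n|\le5N$, equation (\ref{ratio}) and the bound $q_{s+1}^--q_s^-=O(1/n)$ give
\[
q_s^+-q_s^-=O((N/n)^{k-1})=O(1/N).
\]
Start from $\lfloor c_0n\pm3N\rfloor$ and stop once the chain has moved by more than $N$. For small $\delta$, the drift accumulated up to time $t=\lfloor\delta N^2\rfloor$ is at most $N/2$ in absolute value. The martingale part has variance at most $t$, so by Doob's inequality it stays within $N/2$ with probability at least $9/10$. At time $t$ the two starting points therefore give the event $\{\omega>c_0n\}$ probabilities at least $9/10$ and at most $1/10$. One of the two laws is at distance at least $2/5$ from $\pi$.
\end{proof}

\section{Stationary points as quadrature rules}
\label{rules}
We now restate the order of a stationary point as a moment condition. From here on $\mu>0$ and $c\in(0,1)$ are always related by $c=\mu/(1+\mu)$. We write $G_\mu$ for a geometric random variable with mean $\mu$, so that $\PR(G_\mu=j)=(1-c)c^j$ for $j\ge0$.

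\begin{definition}
A rule of degree $D$ and mean $\mu$ is a bounded non-negative sequence $a=(a_j)_{j\ge0}$ such that
\begin{equation}
\label{rule}
\sum_{j\ge0}a_jc^jQ(j)=\sum_{j\ge0}c^jQ(j)
\end{equation}
for all polynomials $Q$ of degree at most $D$. It is admissible if $a_0=0$.
\end{definition}

Set $F_a(z)=\sum_{j\ge0}(1-a_j)z^j$. Applying powers of $z\,d/dz$ shows that (\ref{rule}) holds exactly when $F_a$ has a zero of multiplicity at least $D+1$ at $c$. For the sequence $a$ in (\ref{second}), extended by zero, we have $F_a(z)=-z\varphi''(z)$. Moreover, given $a$ and $c$, there is a unique $p$ with $\varphi'(c)=0$, determined by
\begin{equation}
\label{field}
\log\frac p{1-p}=\log\frac c{1-c}-\sum_{j\ge1}\frac{a_jc^j}j.
\end{equation}
So for $k\ge3$, the $r$-clique models with a stationary point of order at least $k$ at $c$ correspond bijectively to the rules of degree $k-3$ and mean $\mu$ supported in $\{1,\dots,r-1\}$.

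A model obtained in this way might have a second local maximizer, and so mix exponentially slowly. We remove this possibility with the classical exchange argument for principal representations \cite{KS}. Call a set of integers \emph{sparse} if no two of its elements are consecutive.

\begin{lemma}
\label{exchange}
Let $m\ge1$ and let $I$ be a finite interval of non-negative integers. If $I$ supports a rule of degree $m-1$ and mean $\mu$, then it supports one whose support contains no sparse set of size $\lceil m/2\rceil+1$.
\end{lemma}

\begin{proof}
These rules form a compact set. Choose one that minimizes $\sum_ja_jc^jj^m$, and suppose that its support contains such a sparse set. Insert an integer between each two neighboring elements of the set, and keep the largest $m+1$ of the resulting points. This gives $y_0<\dots<y_m$ in $I$ with $y_m,y_{m-2},\dots$ in the support.

The numbers $\beta_i=\prod_{l\ne i}(y_i-y_l)^{-1}$ have signs $(-1)^{m-i}$. The divided difference $\sum_i\beta_iQ(y_i)$ equals $0$ when $\deg Q<m$ and equals $1$ when $Q(x)=x^m$. Subtracting $\eta\beta_ic^{-y_i}$ from each $a_{y_i}$, with $\eta>0$ small, therefore gives a rule with a smaller $m$th moment. This is a contradiction.
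\end{proof}

\begin{theorem}
\label{worst}
Let $r\ge2$. Every $r$-clique model has $\tmix=e^{\Omega(n)}$ or $\tmix=O(n^{2-2/\kappa(r)})$. If $k=\kappa(r)$, or if $k$ is even and $4\le k\le\kappa(r)$, then some $r$-clique model has $\tmix=\Theta(n^{2-2/k})$. For even $k$ this model can be chosen so that $\varphi$ is strictly concave, with a maximizer of order $k$.
\end{theorem}

\begin{proof}
The first assertion follows from parts (1) and (2) of Proposition \ref{mix}. For the others, let $m=k-2$. The interval $\{1,\dots,r-1\}$ supports a rule of degree $m-1$ for some $\mu$. Take $a$ as in Lemma \ref{exchange} and $p$ as in (\ref{field}).

The coefficients $1-a_j$ are positive for $j=0$ and for $j\ge r$. If they change sign $2h$ times, the support of $a$ contains a sparse set of size $h$, so $h\le\lceil m/2\rceil$. By Descartes' rule of signs for power series \cite[Part Five, Chapter 1]{PS}, $F_a$ has at most $2\lceil m/2\rceil$ zeros in $(0,1)$, counted with multiplicity. It is positive near both ends of this interval.

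If $k$ is even, the zero at $c$ has multiplicity exactly $m$ and is the only zero. Then $\varphi$ is strictly concave and $c$ has order $k$.

If $k=\kappa(r)$ is odd, the multiplicity at $c$ is exactly $m$ by maximality, and $F_a$ has exactly one further zero $c'$. The points $c$ and $c'$ cut $(0,1)$ into three intervals, on each of which $\varphi'$ is strictly monotone. As $\varphi'(c)=0$, any other stationary point lies in the interval that does not touch $c$, so there is at most one. The point $c$ has odd order and is not a maximizer.

In both cases $\varphi$ has a single local maximizer and the largest order is $k$. Parts (2) and (3) of Proposition \ref{mix} finish the proof.
\end{proof}

The lower bound in the concave examples cannot be avoided by changing the probabilities with which vertices are selected, or by updating blocks of bounded size.

\begin{corollary}
In a strictly concave model of Theorem \ref{worst}, every ergodic chain that is reversible for $\pi$ and changes at most $b$ spins per step has mixing time at least $\delta n^{2-2/k}/b^2-1$. Here $\delta>0$ depends only on the model.
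\end{corollary}

\begin{proof}
Let $N=n^{1-1/k}$. By (\ref{ratio}), $\pi_s\le C\pi_{s^*}$ for all $s$, and $\pi_s\ge\pi_{s^*}/C$ for $|s-s^*|\le N$ once $n$ is large. Hence $\max_s\pi_s\le C/N$, and $\omega$ has variance $\Omega(N^2)$. Its Dirichlet form is at most $b^2/2$, so the spectral gap is $O(b^2/N^2)$. The mixing time is at least $(\mathrm{gap}^{-1}-1)\log2$ by \cite[Theorem 12.4]{LPW}.
\end{proof}

\section{Slower mixing with nine-vertex cliques}
\label{small}
For small cliques, a single quadratic polynomial decides the matter.

\begin{theorem}
\label{nine}
We have $\kappa(r)=4$ for $2\le r\le8$, and $\kappa(9)=6$. Exactly one $9$-clique model has a mixing time that is neither $O(n^{3/2})$ nor $e^{\Omega(n)}$. Its parameters are
\begin{equation}
\label{example}
p=\frac2{2+e^{21/8}},\qquad\alpha_1=\frac{27}7,\qquad\alpha_2=\dots=\alpha_7=0,\qquad\alpha_8=\frac{885735}{16},
\end{equation}
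and its mixing time is $\Theta(n^{5/3})$.
\end{theorem}

\begin{proof}
Suppose that a $9$-clique model has a stationary point $c$ of order at least $5$. Then $w_j=(1-c)c^ja_j$ is a probability distribution on $\{1,\dots,8\}$ with the same first two moments as $G_\mu$. Since $\ER G_\mu^2=\mu+2\mu^2$,
\[
0\le\sum_jw_j(j-1)(8-j)=-(\mu+2\mu^2)+9\mu-8=-2(\mu-2)^2.
\]
So $\mu=2$, $c=2/3$, and $w$ is carried by $\{1,8\}$. Its mean forces $w_1=6/7$ and $w_8=1/7$, that is, $a_1=27/7$ and $a_8=3^9/(7\cdot2^8)$. Together with (\ref{field}), this gives (\ref{example}). As $\alpha_8\ne0$, we have $\kappa(r)=4$ for $r\le8$.

Conversely, the first four moments of this $w$ are $2,10,74,586$, and those of $G_2$ are $2,10,74,730$. Hence $F_a$ has a zero of multiplicity exactly $4$ at $2/3$. Its coefficients change sign four times, so it has no other zero in $(0,1)$. Thus $\varphi$ is strictly concave with a maximizer of order $6$. Proposition \ref{mix} gives the statements about mixing times.
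\end{proof}

On the critical curve of \cite{DEY} there is a single stationary point, which is a degenerate maximizer and so has order $4$. The mixing time there is $\Theta(n^{3/2})$, in agreement with the prediction in the introduction of that paper. The exponent $2/3$ printed in its abstract should be read as $3/2$.

\section{Quadrature rules for large cliques}
\label{large}
In this section we see where the square root comes from. A rule of degree $2d-1$ can avoid the node $0$ only if $\mu\ge d$, and it must then reach out to about $4d\mu$.

We use the following standard facts \cite[Section 9.10]{KLS}. Put $\langle P,Q\rangle=\sum_{j\ge0}c^jP(j)Q(j)$. The Meixner polynomials
\begin{equation}
\label{meixner}
M_l(x)=\sum_{s=0}^l\binom ls\binom xs(-\mu)^{-s}
\end{equation}
are orthogonal, with $\langle M_l,M_l\rangle=c^{-l}/(1-c)$. Consequently
\begin{equation}
\label{expand}
P=(1-c)\sum_lc^lg_lM_l\quad\Longrightarrow\quad\langle P,P\rangle=(1-c)\sum_lc^lg_l^2.
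\end{equation}
The difference operator
\[
(\Lc g)_l=\mu(l+1)(g_l-g_{l+1})+(\mu+1)l(g_l-g_{l-1})
\]
is symmetric for the weights $c^l$, and it multiplies the sequence $l\mapsto M_l(x)$ by $x$. Since $M_l(j)=M_j(l)$, it also multiplies the sequence $j\mapsto M_l(j)$ by $l$.

\begin{lemma}
\label{necessary}
If a rule of degree $2d-1$ and mean $\mu$ is supported in $\{1,\dots,R\}$, then $\mu\ge d$ and $R\ge(4-O(d^{-1/2}))d\mu$, with an absolute implied constant.
\end{lemma}

\begin{proof}
By (\ref{rule}), $\langle P,P\rangle\le\langle xP,P\rangle\le R\langle P,P\rangle$ whenever $\deg P<d$. So the $d\times d$ Jacobi matrix of the Meixner polynomials has its spectrum in $[1,R]$. Its eigenvalues are the zeros of $M_d$. As $M_d(0)=1$, it follows that $0\le M_d(1)=1-d/\mu$.

With suitable signs for the orthonormal basis, the matrix has diagonal entries $\mu(l+1)+(\mu+1)l\ge2\mu l$ for $0\le l<d$, and entries $l\sqrt{\mu(\mu+1)}\ge\mu l$ in positions $(l-1,l)$. The indicator vector of the last $h$ coordinates has Rayleigh quotient at least $\mu(d-h)(4-2/h)$. Take $h=\lceil\sqrt d\,\rceil$.
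\end{proof}

The next lemma shows that, for large $d$ and $\mu$, restricting the nodes to the integers costs essentially nothing at the upper end of the support.

\begin{lemma}
\label{construct}
For every $d\ge1$ and $\mu>0$ there is a rule of degree $2d-1$ and mean $\mu$ supported in $[0,4d(1+\mu)]$ with the following property. Either it is admissible, or there is a real polynomial $P$ of degree less than $d$ such that
\begin{equation}
\label{witness}
P(j)P(j+1)\ge0\ \text{ for all integers }j\ge0,\qquad\sum_{j\ge0}c^j(j-1)P(j)P(j+1)<0.
\end{equation}
\end{lemma}

\begin{proof}
Write $G=G_\mu$. The mean of the random vector $(G,\dots,G^{2d-1})$ lies in the convex hull of its range, so a finitely supported rule exists. By Lemma \ref{exchange} we may assume that its support contains no sparse set of size $d+1$. Let $j_1$ be the least point of the support, and let $j_{i+1}$ be the least point of the support that exceeds $j_i+1$. The process ends at some $j_h$ with $h\le d$, and the pairs $\{j_i,j_i+1\}$ cover the support.

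The polynomial $S(x)=\prod_{i<h}(x-j_i)(x-j_i-1)$ is non-negative on the integers, vanishes on all pairs but the last, and is positive at $j_h$. By (\ref{rule}),
\begin{equation}
\label{top}
\ER\big((G+1)S(G)\big)\ge(j_h+1)\,\ER S(G)>0.
\end{equation}
Realize $G$ as a Poisson variable with random mean $\mu U$, where $U$ is standard exponential. Then $\ER(U\mid G)=(G+1)/(1+\mu)$. Also $\widetilde S(t)=\ER(S(G)\mid U=t)$ is a polynomial of degree at most $2d-2$, and it is non-negative on all of $[0,\infty)$.

The $d$-point Gauss--Laguerre formula is exact up to degree $2d-1$ and has positive weights. Its nodes lie in $(0,4d)$, since the Jacobi matrix has diagonal entries $2l+1$ and off-diagonal entries $l$, with $l<d$. Therefore
\[
\ER\big((G+1)S(G)\big)=(1+\mu)\int_0^\infty t\widetilde S(t)e^{-t}\,dt\le4d(1+\mu)\,\ER S(G).
\]
Comparison with (\ref{top}) gives $j_h+1\le4d(1+\mu)$.

If the rule is not admissible, then $j_1=0$. Take $P(x)=\prod_{i=2}^h(x-j_i-1)$. The product $P(x)P(x+1)$ is non-negative on the integers and positive at $0$. Moreover $(x-1)P(x)P(x+1)$ vanishes at every point of the support other than $0$. Now (\ref{rule}) gives (\ref{witness}).
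\end{proof}

\section{The square-root law}
\label{law}
It remains to find how large $d/\mu$ can be for an admissible rule. At the lower end of the support the integer spacing does not disappear in the limit, and it affects the constant.

Let $L_j(t)=\sum_s\binom js(-t)^s/s!$ be the Laguerre polynomials. The functions $\psi_j(t)=e^{-t/2}L_j(t)$ form an orthonormal basis of $L^2(0,\infty)$. The Laguerre equation and the identity $L_j'-L_{j+1}'=L_j$ give
\begin{equation}
\label{laguerre}
-(t\psi_j')'+\frac t4\psi_j=\Big(j+\frac12\Big)\psi_j,\qquad(\psi_j-\psi_{j+1})'=\frac{\psi_j+\psi_{j+1}}2,\qquad\psi_j(0)=1.
\end{equation}
For real $u\in L^2(0,\infty)$ put $\hat u(j)=\int_0^\infty u\psi_j\,dt$. Let $\Hc$ be the space of real sequences with $\|f\|_\Hc^2=\sum_{j\ge0}(j+1)f(j)^2<\infty$. On $\Hc$ we have the continuous quadratic form
\begin{equation}
B(f)=\sum_{j\ge0}(j-1)f(j)f(j+1).
\end{equation}

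\begin{definition}
\label{obs}
An obstruction on $[0,\theta]$ is a nonzero sequence $f=\hat u\in\Hc$, where $u$ vanishes outside $[0,\theta]$, such that $f(j)f(j+1)\ge0$ for all $j\ge0$ and $B(f)\le0$. We let $\theta_*$ be the infimum of those $\theta>0$ for which there is an obstruction on $[0,\theta]$.
\end{definition}

Proposition \ref{constant} will show that $\theta_*$ is positive and finite. The link with Section \ref{large} is that for fixed $j$, as $\mu\to\infty$ and uniformly for $l/\mu$ in a bounded range,
\begin{equation}
\label{limit}
M_l(j)-L_j(l/\mu)\to0,\qquad c^l-e^{-l/\mu}\to0,\qquad\mu(1-c)\to1.
\end{equation}
The first limit is read off from (\ref{meixner}).

\begin{lemma}
\label{exist}
Let $0<\theta<\theta_*$. For all large $d$ there is an admissible rule of degree $2d-1$ and mean $\mu=d/\theta$ supported in $[1,4d(1+\mu)]$.
\end{lemma}

\begin{proof}
Otherwise Lemma \ref{construct} gives, for infinitely many $d$, a polynomial $P=P_d$ of degree less than $d$ satisfying (\ref{witness}). Normalize it so that $\langle P,P\rangle=1$. By (\ref{witness}) and the Cauchy--Schwarz inequality,
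\[
\sum_jc^j(j+1)P(j)P(j+1)<2\sum_jc^jP(j)P(j+1)\le2c^{-1/2}.
\]
Since $P$ is a combination of eigenfunctions of $\Lc$ with eigenvalues less than $d$,
\[
d\ge\langle P,\Lc P\rangle=\sum_jc^j\big(\mu(j+1)+(\mu+1)j\big)P(j)^2-2\mu\sum_jc^j(j+1)P(j)P(j+1).
\]
Together these yield
\begin{equation}
\label{tight}
\sum_jc^jjP(j)^2\le\theta/2+2c^{-1/2}.
\end{equation}

Expand $P$ as in (\ref{expand}). The step functions $t\mapsto g_{\lfloor\mu t\rfloor}$ vanish outside $[0,\theta]$ and are bounded in $L^2$. Along a subsequence they converge weakly to some $g$. By (\ref{limit}), $P_d(j)\to f(j)$ for each $j$, where $f=\hat u$ and $u(t)=e^{-t/2}g(t)$. The bound (\ref{tight}) shows that $f\in\Hc$ and that no mass escapes, so $\sum_jf(j)^2=1$. Clearly $f(j)f(j+1)\ge0$. Only the term $j=0$ of the sum in (\ref{witness}) can be negative, so Fatou's lemma gives $B(f)\le0$. Thus $f$ is an obstruction on $[0,\theta]$, contrary to $\theta<\theta_*$.
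\end{proof}

For the converse we take limits of the rules themselves. Call $u$ a \emph{$\theta$-test function} if it is smooth on $[0,\infty)$ with compact support in $[0,\theta)$; it need not vanish at $0$. Let $W_\theta$ be the closure in $\Hc$ of the corresponding sequences $\hat u$. By (\ref{laguerre}), integration by parts and Parseval's identity,
\begin{equation}
\label{energy}
\sum_j\Big(j+\frac12\Big)\hat u(j)^2=\int_0^\infty\Big(tu'^2+\frac t4u^2\Big)dt
\end{equation}
for test functions and for finite combinations of the $\psi_j$.

\begin{lemma}
\label{dense}
Let $f$ be an obstruction on $[0,\theta']$. Then $f\in W_\theta$ for every $\theta>\theta'$, and $f(j)f(j+1)>0$ for infinitely many $j$.
\end{lemma}

\begin{proof}
Write $f=\hat u$ and $u_J=\sum_{j\le J}f(j)\psi_j$. Let $\chi$ be a $\theta$-test function equal to $1$ on $[0,\theta']$. By (\ref{energy}), $\|\widehat{\chi w}\|_\Hc\le C\|\hat w\|_\Hc$ for finite combinations $w$ of the $\psi_j$. So $\widehat{\chi u_J}$ is a Cauchy sequence in $\Hc$. Its limit is $f$, because $\chi u_J\to\chi u=u$ in $L^2$.

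For complex $x$ put $L_x(t)=\sum_{s\ge0}\binom xs(-t)^s/s!$. The bound $|\binom xs|\le((2|x|)^s+(2s)^s)/s!$ gives
\[
|L_x(t)|\le\exp\big(2\sqrt{2t|x|}\big)+\exp(2et).
\]
Hence $f(x)=\int_0^{\theta'}u(t)e^{-t/2}L_x(t)\,dt$ extends $f$ to a nonzero entire function with $\log|f(x)|\le C(1+\sqrt{|x|})$. By Jensen's formula it has $O(\sqrt J)$ zeros in $|x|\le J$. It therefore cannot vanish at one of every two consecutive large integers.
\end{proof}

\begin{lemma}
\label{compact}
Consider a sequence of admissible rules $a$, of degree $2d-1$ and mean $\mu$, along which $d\to\infty$ and $d/\mu\to\theta\in(0,\infty)$. Along a subsequence, $a_j$ converges to a finite limit $v_j$ for every $j$. For all $f\in W_\theta$, all $\sigma,\sigma'\in\{0,1\}$ and all polynomials $Q$ of degree at most $1$,
\begin{equation}
\label{limitrule}
\sum_{j\ge1}v_jQ(j)f(j+\sigma)f(j+\sigma')=\sum_{j\ge0}Q(j)f(j+\sigma)f(j+\sigma').
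\end{equation}
Infinitely many $v_j$ are positive.
\end{lemma}

\begin{proof}
Let $u$ be a $\theta$-test function and $g(t)=e^{t/2}u(t)$. Define $P$ by (\ref{expand}) with $g_l=g(l/\mu)$. Then $\deg P\le d-2$ for large $d$, and $P(j)\to\hat u(j)$ for each $j$ by (\ref{limit}). By the symmetry of $\Lc$, the coefficients of $xP$ in the expansion (\ref{expand}) are
\[
(\Lc g)_l=-\mu l(g_{l+1}-2g_l+g_{l-1})-\mu(g_{l+1}-g_l)+l(g_l-g_{l-1}).
\]
These are bounded uniformly in $l$ and $\mu$, as $g$ is smooth with compact support. So $\langle P,P\rangle$ and $\langle xP,xP\rangle$ stay bounded, and (\ref{rule}) gives
\begin{equation}
\label{tails}
\sum_ja_jc^j(j+1)^2P(j+\sigma)^2=\sum_jc^j(j+1)^2P(j+\sigma)^2\le C.
\end{equation}
For each $j$ we can choose $u$ with $\hat u(j)\ne0$, and then (\ref{tails}) shows that $a_j$ stays bounded. A diagonal argument provides the subsequence.

Now apply (\ref{rule}) to $Q(x)P(x+\sigma)P(x+\sigma')$. By (\ref{tails}), the terms with $j>J$ contribute $O(1/J)$ to either side, uniformly along the sequence. Passing to the limit proves (\ref{limitrule}) for $f=\hat u$. In particular $\sum_jv_j(j+1)f(j+\sigma)^2\le\|f\|_\Hc^2$ for such $f$, so the identity extends to $W_\theta$ by continuity.

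Finally, $\sum_jv_jf(j)^2=\sum_jf(j)^2$ on the infinite-dimensional space $W_\theta$. This is impossible if $v$ has finite support.
\end{proof}

\begin{lemma}
\label{upper}
Along any sequence of finitely supported admissible rules of degree $2d-1$ and mean $\mu$ with $d\to\infty$, we have $\limsup d/\mu\le\theta_*$.
\end{lemma}

\begin{proof}
Suppose not. Since $d/\mu\le1$ by Lemma \ref{necessary}, we may assume that $d/\mu\to\theta\in(\theta_*,1]$. By Lemma \ref{compact} we may also assume that $a_J\to v_J>0$ for some $J$. Choose $\rho\in(0,1)$ with $\rho\theta>\theta_*$, and set
\[
a_j'=\sum_{i=0}^j\binom ji\rho^i(1-\rho)^{j-i}a_i.
\]
This sequence is bounded and non-negative, with $a_0'=0$. For $z=x/(1+x)$ we have $(1-z)F_a(z)=1-\ER a_{G_x}$. Binomial thinning of $G_x$ produces $G_{\rho x}$, so $\ER a'_{G_x}=\ER a_{G_{\rho x}}$. Comparing multiplicities of zeros, we see that $a'$ is an admissible rule of degree $2d-1$ and mean $\mu/\rho$.

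Apply Lemma \ref{compact} to the rules $a'$. Their limit $v'$ satisfies (\ref{limitrule}) on $W_{\rho\theta}$, and
\[
v_j'\ge\binom jJ\rho^J(1-\rho)^{j-J}v_J>0\qquad\text{for all }j\ge J.
\]
As $\rho\theta>\theta_*$, there is an obstruction $f$ on $[0,\theta']$ for some $\theta'<\rho\theta$. By both assertions of Lemma \ref{dense},
\[
0\ge B(f)=\sum_{j\ge1}v_j'(j-1)f(j)f(j+1)>0,
\]
a contradiction.
\end{proof}

We next locate $\theta_*$. Let $\zeta=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$.

\begin{proposition}
\label{constant}
We have $\zeta^2/6\le\theta_*<1$.
\end{proposition}

\begin{proof}
Let $0<\theta<\zeta^2/6$, let $u$ be a $\theta$-test function, and put $f=\hat u$. Define
\[
Y(t)=\int_t^\infty e^{(t-s)/2}u(s)\,ds.
\]
This is again a $\theta$-test function, and $u=Y/2-Y'$. Integrating by parts with (\ref{laguerre}) gives
\[
f(j)-f(j+1)=\widehat Y(j),\qquad\text{and hence}\qquad\frac{f(j)+f(j+1)}2=-\widehat{Y'}(j).
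\]
So $f(j)f(j+1)=\widehat{Y'}(j)^2-\widehat Y(j)^2/4$. Applying (\ref{energy}) and Parseval's identity to $Y'$ and $Y$, we find
\begin{equation}
B(f)=\int_0^\theta\Big(tY''^2-\frac32Y'^2+\frac{6-t}{16}Y^2\Big)dt.
\end{equation}
The last term is non-negative. The first Dirichlet eigenvalue of a disc of radius $\sqrt\theta$ is $\zeta^2/\theta$. For radial functions, with $t$ the squared radius, this says that $\int_0^\theta tw'^2\,dt\ge\frac{\zeta^2}{4\theta}\int_0^\theta w^2\,dt$ whenever $w$ is smooth and $w(\theta)=0$. Taking $w=Y'$ yields
\[
B(f)\ge\Big(\frac{\zeta^2}{4\theta}-\frac32\Big)\sum_j\Big(\frac{f(j)+f(j+1)}2\Big)^2.
\]
This inequality extends to $W_\theta$ by continuity, and its right side is positive for every nonzero $f\in\Hc$. By Lemma \ref{dense} there is no obstruction on $[0,\theta']$ for $\theta'<\theta$. Hence $\theta_*\ge\zeta^2/6$.

Lemmas \ref{exist} and \ref{necessary} show that $\theta_*\le1$. Suppose that $\theta_*=1$. Then Lemma \ref{exist} provides admissible rules with $d\to\infty$ and $d/\mu\to1$, and Lemma \ref{compact} gives a sequence $v$ of infinite support satisfying (\ref{limitrule}) on $W_1$.

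Let $u=\psi_1\mathbf 1_{[0,1]}$ and $f=\hat u$. Since $\psi_1(1)=0$, the function $u$ is a limit of $1$-test functions in the Sobolev space $H^1$. So $f\in W_1$, and (\ref{energy}) holds for $u$. By (\ref{limitrule}) and (\ref{laguerre}),
\begin{equation}
\label{vanish}
\sum_{j\ge2}v_j(j-1)f(j)^2=\sum_{j\ge0}(j-1)f(j)^2=\int_0^1\Big(t\psi_1'^2+\Big(\frac t4-\frac32\Big)\psi_1^2\Big)dt=0.
\end{equation}
The differential equation in (\ref{laguerre}) also gives $(j-1)f(j)=\psi_1'(1)\psi_j(1)=-L_j(1)/e$. But
\[
j!\,L_j(1)=\sum_{s=0}^j(-1)^s\binom js\frac{j!}{s!}\equiv(-1)^j\pmod j,
\]
so $f(j)\ne0$ for every $j\ge2$. Now (\ref{vanish}) forces $v_j=0$ for all $j\ge2$, a contradiction.
\end{proof}

\begin{theorem}
\label{main}
As $r\to\infty$ we have $\kappa(r)/\sqrt r\to\sqrt{\theta_*}$, and $0.98<\zeta/\sqrt6\le\sqrt{\theta_*}<1$. Among $r$-clique models that do not mix exponentially slowly, the largest order of the mixing time is therefore $n^{\beta(r)}$, where
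\begin{equation}
\beta(r)=2-\frac2{\kappa(r)}=2-\frac{2+o(1)}{\sqrt{\theta_*r}}\qquad\text{as }r\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
Fix $0<\theta<\theta_*$, and let $d$ be the largest integer with $4d(1+d/\theta)\le r-1$. For large $r$, Lemma \ref{exist} gives a rule of degree $2d-1$ supported in $\{1,\dots,r-1\}$. Hence
\[
\kappa(r)\ge2d+2=(\sqrt\theta+o(1))\sqrt r.
\]
Letting $\theta$ increase to $\theta_*$ proves the lower bound.

For the upper bound take $d=\lfloor\kappa(r)/2\rfloor-1$, which tends to infinity with $r$. There is a rule of degree $2d-1$, with some mean $\mu$, supported in $\{1,\dots,r-1\}$. Lemmas \ref{necessary} and \ref{upper} give
\[
r\ge(4-o(1))d\mu\ge(4-o(1))\frac{d^2}{\theta_*}=(1-o(1))\frac{\kappa(r)^2}{\theta_*}.
\]
The remaining assertions are Proposition \ref{constant} and Theorem \ref{worst}.
\end{proof}

\section{Generalizations and future work}
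\label{future}
The square root is a consequence of the sign constraint. Section \ref{dynamics} never uses the signs of the $\alpha_j$. If $r$ is even and negative values are allowed, we may take $p$ from (\ref{field}) with $c=1/2$ and
\[
\sum_{j=1}^{r-1}a_jz^j=\frac{1-(1-2z)^r}{1-z}.
\]
Then $\varphi$ is strictly concave with a maximizer of order $r+2$, and the mixing time is $\Theta(n^{2-2/(r+2)})$.

The static part of our results carries over to standard exponential random graphs. Consider a model with an edge term and further subgraphs having $e_i\ge2$ edges and parameters $\beta_i\ge0$. Chatterjee and Diaconis \cite{CD} showed that its free energy is the maximum over $u\in[0,1]$ of
\[
\beta_1u+\sum_{i\ge2}\beta_iu^{e_i}-\frac12u\log u-\frac12(1-u)\log(1-u).
\]
Up to an additive constant, the functions of this form with all $e_i\le r$ are exactly the functions $\varphi/2$ of $r$-clique models. So the largest order of a maximizer in that setting is $2\lfloor\kappa(r)/2\rfloor\sim\sqrt{\theta_*r}$, and an order above $4$ requires a subgraph with at least nine edges. See Miao and Zhao \cite{MZ} for distributional approximations in the critical regime. We make no claim here about the mixing time of the edge dynamics.

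Two questions remain open. We do not know the value of $\theta_*$, and its dependence on the integer lattice gives little reason to expect a closed form. It would also be interesting to determine the largest number of local maximizers of $\varphi$ in an $r$-clique model, since these are the metastable states of the low temperature phase.

\end{document}
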